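# One Shuffle Suffices for the Rublev-Friedman Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rublev-Friedman algorithm solves an LP-type problem, such as finding a smallest enclosing ellipse, by scanning the list of $n$ constraints over and over while remembering only the current basis. Galkovsky, Gärtner and Rublev asked for a nontrivial bound on the number of passes.

We show that if the list is shuffled once, the expected number of passes is bounded by a (doubly exponential) function of the combinatorial dimension $\delta$ alone. This holds for every LP-type problem, degenerate or not, and every starting basis of finite value. For fixed $\delta$, such a problem can therefore be solved exactly from a randomly ordered stream in $O(1)$ expected passes, storing only $\delta+1$ constraints.

We also prove two lower bounds, for abstract LP-type problems and fixed $\delta$. A bad order can cause $\Omega(n^{\delta-6})$ passes, close to the trivial bound of $O(n^\delta)$. Discarding dominated constraints can raise the expected number of passes over a once-shuffled list to $\Omega((n/\log n)^{\delta-10})$. Reshuffling before every pass restores the constant bound.

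## 1 Introduction

Perhaps the simplest exact method for the smallest enclosing ellipse of $n$ points in the plane is due to Rublev and Petunin [17]. Friedman [9] proposed the same method for circles. It keeps at most five points and the ellipse they determine, and it walks through the input list. A point outside the ellipse joins the kept points, the ellipse is recomputed, and points that no longer determine it are forgotten. The walk is repeated until a whole *pass* brings no change.

Galkovsky, Gärtner and Rublev [10] observed that this works for all *LP-type problems* in the sense of Matoušek, Sharir and Welzl [15]. In their experiments, the method was competitive with implementations of the expected linear-time algorithms [15, 18]. They left open whether the number of passes has any nontrivial bound. The trivial bound is $O(n^\delta)$, the number of bases, where $\delta$ is the combinatorial dimension.

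The closest earlier analysis is by Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [12]. They proved an expected linear runtime for certain linear programs in two variables, for a process that uses fresh randomness in every step. Milatz [16] showed that the $\delta$-dimensional version of their process can make $\Omega(\log^\delta n)$ basis changes. In the simplex method, scanning a fixed cyclic order is Cunningham's rule [7], which can take exponential time when the dimension grows [2].

In this paper, we prove that **after one random shuffle of the input, the expected number of passes is bounded in terms of $\delta$ alone**. No general position is assumed. The starting basis needs to have finite value, but otherwise it may be chosen by an adversary who knows the order, and so may the outcome of any tie between bases. For fixed $\delta$, the Rublev-Friedman algorithm thus takes expected linear time. Our constant is doubly exponential, so the result is an asymptotic one.

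The algorithm reads its input sequentially and stores only $\delta+1$ constraints, so this is also a result about data streams. For streams in arbitrary order, Chan and Chen [5] solve linear programs of fixed dimension in $O(1)$ passes with $O(n^\varepsilon)$ space. Assadi, Karpov and Zhang [1] achieve $O(\delta p)$ passes with roughly $n^{1/p}$ space. They also show that $p$ passes require $n^{\Omega(1/p)}$ space, up to factors polynomial in $p$, already in the plane. Our result shows that in random order, neither the passes nor the stored constraints need to grow with $n$. We know of no earlier algorithm with this property. For comparison, finding the median of a randomly ordered stream in polylogarithmic space takes $\Omega(\log\log n)$ passes [4].

Backwards analysis does not apply here, because the current basis need not be optimal for the constraints seen so far. Moreover, the first pass uses up all the randomness. We therefore prove a property of the order that holds for all possible passes at once. The bases with at most $M$ violators can be described by polynomially many (in $M$) small sets, regardless of $n$. Using this, we show that a random order allows no pass to visit more than $M^{1-\varepsilon}$ of these bases, where $M$ is large and $\varepsilon=\varepsilon(\delta)>0$. A basis with about $M$ violators survives only about a $1/M$ fraction of a pass. Summing over $M$, the bases with many violators cannot fill a pass. Every pass therefore visits a basis with few violators, and such bases have only few different values.

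The random order is essential, and it is easy to destroy. The *domination heuristic* of [10] deletes constraints that are implied by the current basis. It is proved in [10] that this preserves the linear bound for the algorithm of [15]. We show that it can make the Rublev-Friedman algorithm almost as slow as the trivial bound allows, because the deletions can sort a shuffled list into a bad order. Table 1 collects the results.

| input order | domination heuristic | passes |
|---|---|---|
| shuffled once | off | $O(1)$ expected (Theorem 3.1) |
| worst case | off | can be $\Omega(n^{\delta-6})$ (Theorem 4.1) |
| shuffled once | on | can be $\Omega((n/\log n)^{\delta-10})$ expected (Theorem 5.1) |
| shuffled before each pass | on or off | $O(1)$ expected (Theorem 5.2) |

Table 1: Number of passes for fixed $\delta$. The two lower bounds use abstract LP-type problems.

Section 2 gives a small geometric example of a bad order. Section 3 introduces the abstract setting and proves the main theorem. Worst-case orders are treated in Section 4, and domination in Section 5.

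## 2 Linear Programs in the Plane

Consider the problem of finding the lowest point that lies on or above $n$ given lines. Here the algorithm keeps two lines with slopes of opposite sign. A line that passes above their intersection replaces the kept line whose slope has the same sign.

**PROPERTY 2.1.** *For every $n\ge2$, there are $n$ lines, an order and a starting pair for which the algorithm makes at least $n/2$ passes.*

*Proof.* Let $\ell_j(x)=2^j(5-2(-2)^jx)/3$ for $0\le j<n$. The slopes alternate in sign. At the point $(x_i,y_i)=((-2)^{-i},2^i)$ we have
$$\ell_{i+a}(x_i)/y_i=2^a\,(5-2(-2)^a)/3.$$
This equals $1$ for $a\in\{-1,0\}$, exceeds $1$ for odd $a>0$, and is less than $1$ otherwise. So $\ell_{i-1}$ and $\ell_i$ meet in $(x_i,y_i)$, and exactly the lines $\ell_{i+1},\ell_{i+3},\dots$ pass above this point.

List the even indices in increasing order, followed by the odd ones in increasing order, and start with $\{\ell_0,\ell_1\}$. The lines $\ell_2,\ell_3,\dots$ then enter one after another, two per pass, and one more pass detects optimality. ∎

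## 3 Random Input Order

**3.1 LP-type Problems.** Let $H$ be a set of $n$ *constraints*, and let $w$ map the subsets of $H$ to a linearly ordered set. There may be a special smallest value $-\infty$; all other values are called *finite*. The *violators* of $G\subseteq H$ are the elements of
$$V(G)=\{h\in H: w(G\cup\{h\})>w(G)\}.$$
The pair $(H,w)$ is an *LP-type problem* [15] if it satisfies two conditions.

**CONDITION 3.1. (Monotonicity)** $F\subseteq G$ implies $w(F)\le w(G)$.

**CONDITION 3.2. (Locality)** $F\subseteq G$ and $w(F)=w(G)\neq-\infty$ imply $V(G)\subseteq V(F)$.

A *basis* is a set whose proper subsets all have smaller value. A *basis of $G$* is a basis $B\subseteq G$ with $w(B)=w(G)$. The *combinatorial dimension* is the largest size of a basis, and we let $\delta\ge1$ be an upper bound on it. From now on, all bases are understood to have finite value.

ALGORITHM 3.1. Rublev-Friedman algorithm

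**Data:** A list of the constraints in $H$; a basis $B$ of finite value
**Result:** A basis of $H$

```
repeat                                  (one pass)
    foreach h in the list, in order do
        if h ∈ V(B) then B ← a basis of B ∪ {h};
    end
until B did not change during the pass;
return B
```

If $w(\emptyset)$ is finite, one can start with $B=\emptyset$. For ellipses, any three non-collinear points will do. Correctness follows from a standard fact.

**LEMMA 3.1.** *Let $w(F)$ be finite.*

*(i) If $F\subseteq G$ and $w(F)=w(G)$, then $V(F)=V(G)$.*

*(ii) If $G\cap V(F)=\emptyset$, then $w(F\cup G)=w(F)$. In particular, every set of value larger than $w(F)$ meets $V(F)$.*

*Proof.* In (i), one inclusion is locality. For the other, $h\in V(F)$ gives $w(G\cup\{h\})\ge w(F\cup\{h\})>w(F)=w(G)$. For (ii), add the elements of $G$ to $F$ one at a time. By (i), neither the value nor the set of violators changes. ∎

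**3.2 Bases with Few Violators.** Fix an integer $M\ge2$, and call a basis *light* if it has at most $M$ violators. A nondegenerate problem has $O(M^\delta)$ light bases, see Matoušek [14]. A degenerate problem may have many more, so we represent light bases by subsets. We find these by branching on violators, using Lemma 3.1(ii) in the spirit of Clarkson [6].

For every set $K$ that is contained in a light basis, fix a light basis $b(K)\supseteq K$ of smallest value. The *children* of $K$ are those sets $K\cup\{h\}$, with $h\in V(b(K))$, that are again contained in a light basis. A *descendant* of $K$ is obtained by passing to a child zero or more times. Each step adds one element, so $K$ has at most $M^j$ descendants $S$ with $|S\setminus K|=j$. In total, it has at most $1+M+\dots+M^\delta\le 2M^\delta$ descendants.

**LEMMA 3.2.** *Let $B$ be a light basis and $K\subseteq B$. Then $K$ has a descendant $S\subseteq B$ with $w(b(S))=w(B)$ and $V(b(S))=V(B)$. In particular, the light bases have at most $2M^\delta$ different values and at most $2M^\delta$ different sets of violators.*

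*Proof.* Starting from $K$, pass to a child contained in $B$ for as long as possible. The final set $S$ satisfies $B\cap V(b(S))=\emptyset$. By Lemma 3.1(ii) and the choice of $b(S)$,
$$w(B)\le w(B\cup b(S))=w(b(S))\le w(B).$$
Lemma 3.1(i) now gives $V(B)=V(B\cup b(S))=V(b(S))$. For the last claim, take $K=\emptyset$. ∎

**DEFINITION 3.1.** *If a light basis exists, then $\emptyset$ is a* kernel. *If $K$ is a kernel, $S$ is a descendant of $K$ and $h\in S\setminus K$, then $K\cup\{h\}$ is a kernel as well.*

Each such $h$ is the last element added on some path of children starting at $K$. So there are at most $2M^\delta-1$ choices of $h$ for a given $K$. Kernels have at most $\delta$ elements, and hence there are at most $(2M^\delta)^\delta$ of them. None of these objects depends on the order of the list.

**3.3 The Bases of One Pass.** We generate the random order by giving every $h\in H$ an independent uniform *time* $\tau(h)\in(0,1)$ and sorting by time. Almost surely the times are distinct. Each pass runs from time $0$ to time $1$.

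**DEFINITION 3.2.** *A* trace *is a sequence of bases $B_1,\dots,B_p$ of strictly increasing value, together with times $0\le t_1<\dots<t_p<1$, such that $\tau(h)\in(t_i,t_j]$ whenever $i<j$ and $h\in B_j\setminus B_i$.*

The bases held during any one pass form a trace: the first gets time $0$, and every other one gets the time at which it is computed. Every subsequence of a trace is a trace.

**Cells.** Put $D=(\delta+1)!$. We fix an integer $m\ge2$, the *scale*, and use Section 3.2 with $M=m^D$. For $0\le\ell\le\delta$, let
$$T_\ell=m^{(\ell+1)!},$$
and partition $[0,1)$ into half-open intervals of length $T_\ell/M$, called *$\ell$-cells*. The only $\delta$-cell is $[0,1)$. For $\ell\ge1$, an $\ell$-cell consists of
$$R_\ell=T_\ell/T_{\ell-1}=T_\ell^{\,\ell/(\ell+1)}\ge m$$
cells of the next lower level.

**Chains.** Let $\ell\ge1$, let $K$ be a kernel of size $\delta-\ell$, and let $I$ be an $\ell$-cell. A *chain* for $(K,I)$ is a sequence $S_1,\dots,S_q$ of descendants of $K$, all different from $K$, such that

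- $w(b(S_1))<\dots<w(b(S_q))$;
- all elements of the sets $S_a\setminus K$ have their times in $I$;
- for $a<q$, every element of $S_a\setminus K$ comes strictly before every element of $S_{a+1}\setminus K$.

The chain is *long* if $q\ge8\ell R_\ell$. The next proof adapts the first-moment bound for increasing subsequences of a random permutation [13].

**LEMMA 3.3.** *For fixed $(K,I)$, a long chain exists with probability at most $\delta e^{-16m}$.*

*Proof.* A long chain has a subchain of length $q=8R_\ell$ in which all sets $S_a\setminus K$ have the same size $j\in\{1,\dots,\ell\}$. Fix $j$. The order of a chain is determined by the values, so there are at most $M^{jq}/q!$ candidates for this subchain. Only candidates whose sets $S_a\setminus K$ are pairwise disjoint matter.

For such a candidate, number the elements of each $S_a\setminus K$ from $1$ to $j$ in a fixed way. For every $i$, the $q$ elements numbered $i$ must fall into $I$ in a prescribed order. These $j$ events are independent, and each has probability $(T_\ell/M)^q/q!$.

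Since $j\le\ell$, we have $T_\ell^{\,j}\le R_\ell^{\,j+1}$. Using $q!\ge(q/e)^q$, the expected number of subchains is therefore at most
$$\frac{T_\ell^{\,jq}}{(q!)^{j+1}}\le\Big(\frac{eR_\ell}{q}\Big)^{(j+1)q}=\Big(\frac e8\Big)^{(j+1)q}\le e^{-2q}\le e^{-16m}.$$
Summing over $j$ proves the lemma. ∎

The following lemma is deterministic. It says that a trace can be long only by renewing its elements often, which produces a chain, or by keeping an element, which reduces the dimension. Put $c_\ell=9^\ell\,\ell!\,(\ell+1)!$.

**LEMMA 3.4.** *Suppose that no pair $(K,I)$ has a long chain. Then every trace of light bases has length at most $c_\delta\, m^{D-1}$.*

*Proof.* We prove the following by induction on $\ell$. If $K$ is a kernel of size $\delta-\ell$, then a trace of light bases that all contain $K$, with all its times in one $\ell$-cell $I$, has length at most
$$N_\ell=c_\ell T_\ell/m.$$
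The lemma is the case $\ell=\delta$. For $\ell=0$, all bases equal $K$, so the length is at most $1=N_0$.

Now let $\ell\ge1$. For each basis $B_i$ of the trace, choose a descendant $S_i\subseteq B_i$ of $K$ by Lemma 3.2. For $i>1$ we have $w(b(S_i))=w(B_i)>w(B_1)\ge w(b(K))$, and so $S_i\ne K$.

We mark indices from left to right. Index $1$ is marked. An index $i>1$ is marked if $S_i\setminus K$ is disjoint from $B_{i'}$, where $i'$ is the last marked index before $i$. In this case, all elements of $S_i\setminus K$ have their times in $(t_{i'},t_i]\subseteq I$. The sets $S_i$ with marked $i>1$ thus form a chain for $(K,I)$. It is not long, so at most $8\ell R_\ell$ indices are marked.

Cut the trace before each marked index, and wherever its times move on to another $(\ell-1)$-cell. This yields at most $9\ell R_\ell$ pieces. A piece contains at most one marked index, and all its unmarked indices have the same last marked index $i'$.

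To each unmarked index $i$ of the piece, assign an element $h\in(S_i\setminus K)\cap B_{i'}$. There are at most $|B_{i'}\setminus K|\le\ell$ possible elements $h$. For each $h$ that occurs, $K\cup\{h\}$ is a kernel. The bases assigned to $h$ contain this kernel and form a trace within one $(\ell-1)$-cell, so by induction there are at most $N_{\ell-1}$ of them. The whole trace therefore has length at most
$$9\ell R_\ell\,(1+\ell N_{\ell-1})\le 9\ell(\ell+1)R_\ell N_{\ell-1}=N_\ell.\qquad∎$$

**3.4 Complexity Analysis.** It remains to bound how long each basis is held, and to sum over the scales. Let $\gamma_m=m^{1/2-D}$.

**DEFINITION 3.3.** *The scale $m$ is* good *if*

*(a) there is no long chain at scale $m$, and*

*(b) for every basis $B$ with $(m-1)^D<|V(B)|\le m^D$, the times of its violators cut $(0,1)$ into intervals of length at most $\gamma_m$.*

*Otherwise, it is* bad.

Let $m_0$ be the smallest integer larger than $(2c_\delta D)^2$ such that $60\delta^2D\ln m\le\sqrt m$ for all $m\ge m_0$. Then $D<m_0\le(\delta+1)^{O(\delta)}$.

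**LEMMA 3.5.** *A scale $m>m_0$ is bad with probability at most $e^{-\sqrt m/4}\le m^{-15\delta^2D}$.*

*Proof.* Let $M=m^D$. There are at most $(2M^\delta)^\delta M$ pairs $(K,I)$. By Lemma 3.3, condition (a) fails with probability at most $(2M^\delta)^\delta M\delta\, e^{-16m}$.

By Lemma 3.2, condition (b) concerns at most $2M^\delta$ sets of violators. Consider one of them, of size $v$. Since $m>D$, we have $M\ge v>(m-1)^D\ge M/e$. Each of the $v+1$ intervals is longer than $\gamma_m$ with probability $(1-\gamma_m)^v\le e^{-\sqrt m/3}$. So (b) fails with probability at most $2M^\delta(M+1)e^{-\sqrt m/3}$.

The two bounds add up to at most $M^{5\delta^2}e^{-\sqrt m/3}$. Both claimed inequalities now follow from the choice of $m_0$. ∎

Let $\mu$ be the smallest integer $\mu\ge m_0$ such that all scales larger than $\mu$ are good. It exists, because every scale $m>n+1$ is good. For a given problem, $\mu$ depends only on the times $\tau$. Lemma 3.5 gives
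$$\Pr[\mu=m]\le e^{-\sqrt m/4}\ \ (m>m_0),\qquad \Pr[\mu=m_0]\ge\tfrac12,\qquad \mathbb E\big[\mu^{\delta D}\big]\le m_0^{\delta D}+1.\tag{3.1}$$

**LEMMA 3.6.** *Every pass, whatever basis it starts from, holds at some moment a basis with at most $\mu^D$ violators.*

*Proof.* Let $n_m$ be the number of bases held in the pass that have at most $m^D$ violators, and suppose that $n_\mu=0$. For $m>\mu$, Lemma 3.4 gives $n_m\le c_\delta m^{D-1}$.

The open time interval during which a basis is held contains none of its violators. By (b), a basis counted in $n_m-n_{m-1}$ is therefore held for time at most $\gamma_m$. The holding times add up to $1$. Summation by parts, together with $\gamma_m-\gamma_{m+1}\le Dm^{-1/2-D}$, yields
$$
\begin{aligned}
1&\le\sum_{m>\mu}(n_m-n_{m-1})\gamma_m=\sum_{m>\mu}n_m(\gamma_m-\gamma_{m+1})\\
&\le c_\delta D\sum_{m>\mu}m^{-3/2}\le\frac{2c_\delta D}{\sqrt\mu}<1.
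\end{aligned}
$$
This is a contradiction. ∎

We can now put the pieces together.

**THEOREM 3.1.** *Let $(H,w)$ be an LP-type problem of combinatorial dimension at most $\delta$, listed in uniformly random order. Let $P$ be the largest number of passes that Algorithm 3.1 can make on this list, over all starting bases of finite value and all outcomes of the basis computations. Then*
$$\mathbb E[P]\le 4m_0^{\delta D}+4\le2^{(\delta+1)^{O(\delta)}}.$$
*For fixed $\delta$, the algorithm thus performs an expected number of $O(n)$ violation tests and basis computations. Moreover, $\Pr[P>x]=O(\exp(-x^{1/(2\delta D)}/10))$, with a constant depending only on $\delta$.*

*Proof.* Every pass except the last increases the value. Bases held in different odd-numbered passes therefore have different values. By Lemma 3.6, each of these passes holds a basis with at most $\mu^D$ violators. By Lemma 3.2, such bases have at most $2\mu^{\delta D}$ values. Hence $P\le4\mu^{\delta D}$, and both bounds follow from (3.1). ∎

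The proof never uses that bases are minimal. It applies to any update that replaces $B$ by a subset of $B\cup\{h\}$ of larger value and size at most $\delta$. This covers implementations that keep redundant boundary points in degenerate cases.

## 4 Worst-Case Input Order

We define LP-type problems by *catalogues*, which correspond to the concrete LP-type problems of [11]. A catalogue is a finite sequence of subsets of $H$, called *entries*, that ends with $H$. The value $w(G)$ is the position of the first entry that contains $G$. The violators of $G$ are the constraints outside this entry, so Conditions 3.1 and 3.2 hold. All values are finite.

Our catalogue will force the basis to slide along a de Bruijn sequence.

**4.1 The Construction.** Fix $k\ge1$ and $N\ge3$, and put $s=k+2$ and $r=k+5$. The set $H=\mathbb Z_r\times\{1,\dots,N\}$ consists of the *classes* $C_a=\{a\}\times\{1,\dots,N\}$, with indices taken modulo $r$.

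There is a sequence $x_1,\dots,x_L$ over $\{1,\dots,N\}$, with $L\ge N^k$, in which no block of $k$ consecutive symbols occurs twice [3]. Let $e_t=(t\bmod r,\,x_t)$. Ignoring indices $i<1$, define
$$
\begin{aligned}
B_t&=\{e_i: t-s<i\le t\} &&(0\le t\le L),\\
A_t^+&=\{e_i:t-s\le i<t\}\cup C_t\cup C_{t+1},\qquad A_t=A_t^+\setminus\{e_{t+1}\} &&(0\le t<L).
\end{aligned}
$$
Note that $B_0=\emptyset$. The *rank* $\rho(G)$ of a set $G$ is the largest $t$ with $B_t\subseteq G$.

A *box* is a set that is disjoint from at least one class, contains at most two classes entirely, and has at most one element in every other class. For example, $A_t^+$ is a box, and it is disjoint from $C_{t+2}$.

**LEMMA 4.1.** *For $0\le t<L$, we have $\rho(A_t^+)=t+1$ and $\rho(A_t)=t$.*

*Proof.* Clearly $B_t\subseteq A_t$, $B_{t+1}\subseteq A_t^+$ and $B_{t+1}\not\subseteq A_t$. Suppose that $B_u\subseteq A_t^+$ for some $u\ge t+2$. Then $e_{t+2}\notin B_u$, so $u>s$, and $B_u$ has one element in each of $s$ cyclically consecutive classes.

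These classes avoid $C_{t+2}$, so the first $k=s-2$ of them are among $C_{t-s},\dots,C_{t-1}$. The first $k$ elements of $B_u$ are therefore $e_i,\dots,e_{i+k-1}$ for some $i$ with $1\le i\le t-k$. No block repeats, so $i=u-s+1$. This gives $u\le t+1$, a contradiction. ∎

The catalogue is as follows. For $t=0,\dots,L$ in turn, it lists $A_t$ (if $t<L$), followed by all boxes of rank $t$ in order of increasing size. The final entry is $H$.

**LEMMA 4.2.** *The resulting problem has combinatorial dimension at most $k+6$.*

*Proof.* For every $G$, we find a subset $G'$ with the same value and at most $k+6$ elements.

Suppose first that $G$ is contained in no box. Then it meets all $r$ classes, or it has at least two elements in each of three classes. Let $G'$ consist of $r$ or $6$ elements that witness this. Every entry other than $H$ is contained in a box, so $w(G')=w(H)=w(G)$.

Otherwise, there is a smallest box $Q\supseteq G$, obtained by filling up the classes in which $G$ has at least two elements. Let $u=\rho(Q)$. Form $G'$ by taking $\min(2,|G\cap C|)$ elements of $G$ from every class $C$, making sure to take $e_u$ and $e_{u+1}$ if they exist and belong to $G$. Then $|G'|\le(r-1)+2=k+6$, and every box that contains $G'$ contains $Q$.

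Consider the first entry that contains $G'$. It comes no later than $Q$. If it is a box, it contains $G$. If it is $A_t$, then $t\le u$, while $Q\subseteq A_t^+$ gives $u\le t+1$. So $t+1\in\{u,u+1\}$, and $e_{t+1}\notin G'$ implies $e_{t+1}\notin G$. Hence $G\subseteq A_t$. In both cases $w(G')=w(G)$. ∎

**4.2 The Run of the Algorithm.** The basis computations turn out to have no freedom.

**LEMMA 4.3.** *For $t<L$, the first entry containing $B_t$ is $A_t$. For $t+1<L$, the only basis of $B_t\cup\{e_{t+1}\}$ is $B_{t+1}$.*

*Proof.* An entry containing $B_t$ has rank at least $t$, and $A_t$ is the first entry of such a rank.

We have $B_{t+1}\subseteq B_t\cup\{e_{t+1}\}\subseteq A_{t+1}$, so the first two of these sets have the same value. By Lemma 4.1, a subset of $B_t\cup\{e_{t+1}\}$ that does not contain $B_{t+1}$ is a box of rank at most $t$. It therefore has smaller value. ∎

List the classes in the order $C_1,\dots,C_r$, with any order inside each class, and start from $B_0=\emptyset$. While the algorithm holds $B_t$, the only violator in $C_t\cup C_{t+1}$ is $e_{t+1}$. So $e_1,\dots,e_L$ enter one after another, $r$ per pass, and there are at least $N^k/r$ passes. With $k=\delta-6$, this proves the following.

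**THEOREM 4.1.** *For every fixed $\delta\ge7$ and infinitely many $n$, there is an LP-type problem with $n$ constraints and combinatorial dimension at most $\delta$, together with an order, on which Algorithm 3.1 makes $\Omega(n^{\delta-6})$ passes from the empty basis.*

## 5 The Domination Heuristic

Following [10], a constraint $h$ is *dominated* by $B$ if $B\cap V(G)\ne\emptyset$ for all $G$ with $h\in V(G)$. Taking $G=B$ shows that a violator of $B$ is never dominated by $B$.

The heuristic adds one step to Algorithm 3.1. When a constraint $h\notin B$ is scanned and found to be dominated by $B$, it is permanently deleted from the list. This does not change the optimal value [10]. A domination test is *conservative* if it reports only true dominations, and *exact* if it also reports all of them.

**5.1 Deletions Can Sort the Input.** The bad order of Section 4 only requires the classes to appear one after another. We add a few constraints that make the heuristic carve such an order out of a random list.

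First, insert the entries $H\setminus C_1,\dots,H\setminus C_r$ into the catalogue, just before $H$. The dimension is now at most $k+8$. Indeed, the values of sets contained in a box are unchanged. From any other set $G$, keep one element in each class that it meets, and a second element in three classes if possible. These at most $r+3$ elements lie in no box and meet the same classes as $G$, so they have the same value as $G$.

Let $U$ consist of $\kappa=\lceil(3r+1)\ln(2rN)\rceil$ *copies* of every element of $H$. The new problem has the constraints $U$ and the *controls* $f_1,\dots,f_r,g_1,\dots,g_r,z$. Its catalogue has three consecutive parts.

1. The sets $U\cup\{f_1,\dots,f_r\}\cup\Gamma$ for $\Gamma\subseteq\{g_1,\dots,g_r\}$, by increasing size.
2. The sets $U\cup\{z,f_1,g_1,\dots,f_a,g_a\}\cup\Gamma$ for $0\le a<r$ and $\Gamma\subseteq\{g_{a+1},\dots,g_r\}$, by increasing $a$ and then by increasing size.
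3. For each entry $E$ of the extended catalogue on $H$, in order, a set $\hat E$. It consists of $z,f_1,\dots,f_r$, all copies of elements of $E$, and all $g_a$ with $C_a\subseteq E$.

The bases of a set $G$ are easy to read off.

- If $z\notin G$, its only basis is $G\cap\{g_1,\dots,g_r\}$.
- If $z\in G$ and $f_r\notin G$, let $a$ be the largest index with $f_a\in G$, or $0$ if there is none. The only basis consists of $z$, of $f_a$ if $a>0$, and of all $g_b\in G$ with $b>a$.
- If $z,f_r\in G$, let $\pi(G)\subseteq H$ consist of the elements with a copy in $G$ and the classes $C_a$ with $g_a\in G$. The first entry containing $G$ is $\hat E$, where $E$ is the first entry containing $\pi(G)$. At most $k+8$ elements of $\pi(G)$ determine $E$. Each of them is supplied by one element of $G$, and we need $z$ and $f_r$ in addition.

Hence the dimension is at most $k+10$.

Call the order *unlucky* if the controls appear as $f_1,g_1,\dots,f_r,g_r,z$ and, for each $a$, every element of $C_a$ has a copy between $f_a$ and $g_a$. To bound the probability of this, split the time interval into $3r+1$ equal parts. With probability $(3r+1)^{-(2r+1)}$, each $f_a$ falls into part $3a-2$, each $g_a$ into part $3a$, and $z$ into the last part. Independently, with probability at least $1-rNe^{-\kappa/(3r+1)}\ge\frac12$, every element of every $C_a$ has a copy in part $3a-1$. So the order is unlucky with a probability bounded below in terms of $k$ alone.

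**LEMMA 5.1.** *On an unlucky order, Algorithm 3.1 with exact domination tests makes at least $N^k/r$ passes from the empty basis.*

*Proof.* To show that $h$ is not dominated by $B$, it suffices to give a *witness*: an entry that contains $B$ but not $h$, and is contained in no earlier entry.

Suppose that $B$ consists of controls. We claim that a copy from $C_a$ is dominated if and only if $g_a\in B$. Every entry containing $g_a$ contains all copies from $C_a$, which gives one direction. For the other, $\widehat{H\setminus C_a}$ is a witness.

*The first pass.* The basis collects $g_1,\dots,g_r$ and then $z$. The constraints $f_a$ are not violators when they are scanned. They are not deleted either, since $U\cup\{z,g_1,\dots,g_r\}$ is a witness. By the claim, exactly those copies from $C_a$ that come after $g_a$ are deleted.

*The second pass.* Each $f_a$ enters in turn and produces the basis $\{z,f_a,g_{a+1},\dots,g_r\}$. For $a=r$, this holds because $C_r\subseteq A_0$. Exactly those remaining copies from $C_a$ that come before $f_a$ are deleted.

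Once $f_r$ has entered, the surviving copies from $C_a$ are thus those between $f_a$ and $g_a$. The classes now appear one after another.

*The remaining run.* Suppose that the basis consists of $z$, $f_r$ and one copy of each element of $B_t$, where $t<L$. This is initially true with $t=0$. The first entry containing this basis is $\hat A_t$. It contains $z$, all $f_a$, the copies from $C_t$, the control $g_a$ that follows these copies, and the copies from $C_{t+1}\setminus\{e_{t+1}\}$. So the next violator is a copy of $e_{t+1}$, provided that one has survived. By Lemma 4.3, the run then proceeds as in Section 4.2.

It remains to check that no $e\in H$ loses its last copy. If $e\in B_t$, the copy in the basis is not deleted. If $e\notin B_t$, choose $e'\in C_{t+2}\setminus\{e\}$, and consider the box $Q=B_t\cup\{e'\}$.

This box has rank $t$. Indeed, by Lemma 4.1, a set $B_u\subseteq Q$ with $u>t$ would have to contain $e'$. Since $Q$ is disjoint from $C_{t+1}$ and $C_{t+3}$, this forces $B_u=\{e'\}$. Then $u=1$ and $t=0$, but $e_1\notin C_2$.

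We also have $e'\notin A_t$, and boxes of equal rank are ordered by size. Hence no entry before $Q$ contains $Q$, and $\hat Q$ is a witness for all copies of $e$. ∎

For fixed $k$, the problem has $n=\Theta(N\log N)$ constraints. Setting $k=\delta-10$ gives the next result.

**THEOREM 5.1.** *For every fixed $\delta\ge11$ and infinitely many $n$, there is an LP-type problem with $n$ constraints and combinatorial dimension at most $\delta$ with the following property. On a once-shuffled list, Algorithm 3.1 with the domination heuristic and exact tests makes an expected number of $\Omega((n/\log n)^{\delta-10})$ passes from the empty basis.*

By Theorem 3.1, the same problems take $O(1)$ expected passes when the heuristic is switched off.

**5.2 Reshuffling.** The heuristic becomes safe if the order produced by the deletions is not reused.

**THEOREM 5.2.** *Consider an LP-type problem of combinatorial dimension at most $\delta$ and a starting basis of finite value. Run Algorithm 3.1 with any conservative domination test, and put the surviving constraints into a fresh uniformly random order before each pass. Then the expected number of passes is at most $8m_0^{\delta D}$.*

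*Proof.* Let $M=m_0^D$, and let $H_i$ be the set of constraints that survive at the start of pass $i$. It contains the current basis. A constraint is deleted only when it is scanned and is not a violator. Pass $i$ is therefore an ordinary pass of Algorithm 3.1 on the problem restricted to $H_i$.

Call the pass *successful* if it holds a basis with at most $M$ violators in $H_i$. By (3.1) and Lemma 3.6, this has probability at least $\frac12$, conditioned on the earlier passes. It thus suffices to show that there are at most $4M^\delta$ successful passes.

Take such a basis from the first, third, fifth, … successful pass. We get bases $F_1,\dots,F_p$ of strictly increasing value. Let $W_j$ be the set of violators of $F_j$ that survive at the start of its pass. Then $|W_j|\le M$ and $W_j\cap F_j=\emptyset$. Later bases use only surviving constraints, so Lemma 3.1(ii) gives $W_j\cap F_{j'}\ne\emptyset$ for $j<j'$.

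Any sequence of pairs $(F_j,W_j)$ with these properties and $|F_j|\le\delta$ has length at most $1+M+\dots+M^\delta$. This is a weak form of a theorem of Frankl [8], and it follows by induction on $\delta$. For $\delta=0$ it is clear. Otherwise, each $F_j$ with $j>1$ contains one of the at most $M$ elements of $W_1$. For each such element $h$, take the pairs with $h\in F_j$ and remove $h$ from $F_j$. None of their sets $W_j$ contains $h$, so the induction hypothesis applies to them.

Hence $p\le2M^\delta$, as required. ∎

## 6 Conclusion

We have shown that a single shuffle turns the Rublev-Friedman method into an expected linear-time algorithm for LP-type problems of fixed combinatorial dimension. It needs only sequential access to the input and room for one basis and one further constraint. For abstract problems in worst-case order, the exponent in the trivial bound on the number of passes is correct up to an additive constant. The same is true for a once-shuffled list if dominated constraints are deleted.

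Two questions remain open. Our constant is doubly exponential, and we do not know whether a singly exponential bound holds. Also, the problems in Sections 4 and 5 are abstract. We do not know whether linear programs or smallest enclosing ellipsoids can require $n^{\Omega(\delta)}$ passes in fixed dimension, or whether the convex hull heuristic of [10] can increase their expected number of passes beyond a constant.
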